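# A sharp sweep condition for Dykstra's algorithm, with or without the strong CHIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how often Dykstra's algorithm must sweep through $m\ge3$ closed convex sets in a Hilbert space in order to find the best approximation from their non-empty intersection. Suppose that complete sweeps end at steps $N_1<N_2<\cdots$ and that the other steps are arbitrary. We show that the algorithm succeeds for all problems and all such orders if and only if
$$\sum_{k}\frac1{\sqrt{kN_k}}=\infty .$$
Sufficiency needs no constraint qualification, while necessity persists in $\ell_2$ under the strong conical hull intersection property (CHIP). For problems with normalized exact multipliers, the worst-case error lies between two exponentials of the partial sums of this series. We also construct three sets in $\mathbb R^5$ with the strong CHIP for which the algorithm diverges in a quasi-cyclic order.

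*MSC:* 41A65; 41A29; 90C25

*Keywords:* Constrained best approximation; Dykstra's algorithm; Strong conical hull intersection property; Limiting dual conditions; Non-cyclic control

## 1. Introduction

A dual characterization of a best approximation asserts that certain multipliers exist, but does not say which procedures will find them. Let $C_1,\dots,C_m$ be closed convex subsets of a Hilbert space $X$ with
$$K:=C_1\cap\dots\cap C_m\ne\emptyset .$$
Under the strong CHIP, the residual $x-P_K(x)$ is a sum of normals to the sets $C_i$ [4,5]. Jeyakumar and Mohebi [11] showed that, without any constraint qualification, such a residual is a limit of sums of $\varepsilon$-subgradients. Dykstra's algorithm [3,6] searches for these multipliers by adjusting them one at a time. In this paper, we study how its success depends on the order of the adjustments.

First, we ask how rarely the algorithm may sweep through all the sets. Boyle and Dykstra [3] proved norm convergence for the cyclic order, and Hundal and Deutsch [10] extended the theory to non-cyclic orders and infinite families. For rates in the cyclic order when the multipliers stay bounded, see [14]. We show that, for $m\ge 3$, sweeps ending at steps $N_k$ guarantee convergence in every Hilbert space exactly when
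$$S_n:=\sum_{N_k\le n}\frac{1}{\sqrt{kN_k}}\tag{1.1}$$
tends to infinity. Thus gaps of length $(\log k)^2$ between sweeps are admissible, and gaps of length $(\log k)^{2+\varepsilon}$ are not. Assuming the strong CHIP does not change this threshold. For problems having exact multipliers of total norm at most one, we prove that the worst-case error $e_n$ after $n$ steps satisfies
$$e^{-\beta(1+S_n)}\le e_n\le\beta e^{-\alpha S_n},$$
where $\alpha,\beta>0$ depend only on $m$.

Second, we ask whether, in finite dimensions, it is enough to visit each set infinitely often. For subspaces the algorithm is a product of orthogonal projections. Such products may fail to converge in norm [12,13], but they converge weakly to the right point [1]. Hence subspaces give no finite-dimensional obstruction, and we know of no earlier one. We exhibit a compact convex set and two subspaces of $\mathbb R^5$, with the strong CHIP, for which the iterates oscillate and stay away from $P_K(x)$. The order can even be quasi-cyclic in the sense of [15,16]. In contrast, we show that the usual interior-point conditions give convergence whenever every set is visited infinitely often.

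Section 2 contains the notation and the basic estimates. In Section 3, we give conditions under which the algorithm generates limiting multipliers. In Section 4, we construct the counterexamples and obtain the characterization.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $m\ge3$, $x\in X$, and $C_i$, $K$ are as above. For a non-empty closed convex set $W$, we write $P_W$, $\delta_W$, $\sigma_W$ and $W^\ominus$ for its metric projection, indicator function, support function and negative dual cone. For $y\in W$,
$$\partial_\varepsilon\delta_W(y)=\{v\in X:\sigma_{W-y}(v)\le\varepsilon\}.$$
The sets $C_i$ have the *strong CHIP* if $(K-y)^\ominus=\sum_i(C_i-y)^\ominus$ for every $y\in K$.

Put $\bar x:=P_K(x)$. For $v=(v_1,\dots,v_m)\in X^m$, let $\|v\|_1:=\sum_i\|v_i\|$, $x(v):=x-\sum_iv_i$ and
$$\Phi(v):=\tfrac12\|x(v)-\bar x\|^2+\sum_i\sigma_{C_i-\bar x}(v_i).$$
All terms are non-negative. We call $v$ an *exact multiplier* if $\Phi(v)=0$, that is, if $x-\bar x=\sum_i v_i$ and $v_i\in(C_i-\bar x)^\ominus$. Likewise, $\Phi(v^n)\to0$ means that, for some $\varepsilon_n\to0$,
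$$\sum_iv_i^n\to x-\bar x,\qquad v_i^n\in\partial_{\varepsilon_n}\delta_{C_i}(\bar x)\quad\text{for all $i$ and all large $n$}.\tag{2.1}$$
The following known lemma is the limiting dual condition of [11, Theorem 4.1] in the present setting; see also [7,14].

**Lemma 2.1.** $\inf\Phi=0$.

**Proof.** The function $h(y):=\inf\{\sum_i\sigma_{C_i-\bar x}(v_i):\sum_iv_i=y\}$ is convex and non-negative, $h(0)=0$, and $h^*=\delta_{K-\bar x}$. Its lower semicontinuous hull is therefore $\sigma_{K-\bar x}$, which vanishes at $x-\bar x$. □

A *control* is a sequence $(i_n)_{n\ge1}$ in $\{1,\dots,m\}$. Dykstra's algorithm starts from $x^0=x$ and $u^0=0\in X^m$. At step $n$, with $i=i_n$, it sets
$$x^n=P_{C_i}(x^{n-1}+u_i^{n-1}),\qquad u_i^n=u_i^{n-1}+x^{n-1}-x^n,$$
and leaves the other corrections $u_j$ unchanged. Thus $x^n=x(u^n)$. A step that repeats the preceding index changes nothing. We write
$$\Phi_n:=\Phi(u^n),\qquad d_n:=\|x^n-x^{n-1}\|.$$
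If index $i$ has been used by step $n$, let $p_i^n$ be the iterate produced at its most recent use. Then $u_i^n\in(C_i-p_i^n)^\ominus$. Note also that
$$\|x^n-\bar x\|^2\le2\Phi_n,\qquad \|u^n\|_1\le d_1+\dots+d_n.$$

**Definition 2.1.** A *schedule* is a sequence of integers $0=N_0<N_1<\cdots$ with $N_k-N_{k-1}\ge m$. A control *covers* the schedule if every index occurs in each window $(N_{k-1},N_k]$. It *sweeps* on the schedule if every index occurs among the last $m$ steps of each window. We define $S_n$ by (1.1) and put $S_\infty:=\lim S_n$.

The next lemma expresses the interpretation of the algorithm as dual coordinate minimization, which is due to Han [8] and to Gaffke and Mathar [7].

**Lemma 2.2.** *Let $I$ be a set of indices used by step $n$, and let $v_i=u_i^n$ for $i\notin I$. Then*
$$\Phi_n+\tfrac12\|x^n-x(v)\|^2\le\Phi(v)+\sum_{i\in I}\langle u_i^n-v_i,\,p_i^n-x^n\rangle.\tag{2.2}$$
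*Here $p_i^n$ may be replaced by any maximizer of $\langle u_i^n,\cdot\rangle$ on $C_i$. In particular,*
$$d_n^2\le2(\Phi_{n-1}-\Phi_n).\tag{2.3}$$

**Proof.** For $i\in I$ we have $\sigma_{C_i-\bar x}(v_i)\ge\sigma_{C_i-\bar x}(u_i^n)+\langle v_i-u_i^n,p_i^n-\bar x\rangle$. Adding these inequalities to
$$\tfrac12\|x(v)-\bar x\|^2=\tfrac12\|x^n-\bar x\|^2+\sum_{i\in I}\langle u_i^n-v_i,x^n-\bar x\rangle+\tfrac12\|x^n-x(v)\|^2$$
gives (2.2). For (2.3), take $v=u^{n-1}$ and $I=\{i_n\}$. □

**Lemma 2.3.** *If steps $a+1,\dots,b$ use at most two indices, then $\|x^b-x^a\|^2\le10(\Phi_a-\Phi_b)$.*

**Proof.** After deleting repetitions, we may assume that the indices alternate. By (2.3), we may also assume that $b\ge a+2$. For $a+2\le l<b$ and $i=i_{l+1}=i_{l-1}$,
$$u_i^{l+1}=(\mathrm{Id}-P_{C_i})(x^l+u_i^l),\qquad u_i^l=(\mathrm{Id}-P_{C_i})(x^{l-1}+u_i^l).$$
Since $\mathrm{Id}-P_{C_i}$ is non-expansive, $d_{l+1}\le d_l$. Now (2.2), with $n=b$ and $v=u^a$, yields
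$$\tfrac12\|x^b-x^a\|^2\le\Phi_a-\Phi_b+d_b\sum_{l=a+1}^bd_l\le\Phi_a-\Phi_b+2\sum_{l=a+1}^bd_l^2 .$$
The conclusion follows from (2.3). □

## 3. Limiting dual conditions for non-cyclic orders

In this section, we give conditions under which $\Phi_n\to0$. In that case $x^n\to\bar x$ in norm and the corrections satisfy (2.1). We begin by showing that every approximate multiplier yields an error estimate.

**Theorem 3.1.** *Suppose that the control sweeps on the schedule $(N_k)$, or that $m\le4$ and the control covers it. There are $\alpha,\beta>0$, depending only on $m$, such that for all $v\in X^m$ and $n\ge1$,*
$$\Phi_n\le\Phi(v)+\beta\big(\|x-\bar x\|+\|v\|_1\big)^2e^{-2\alpha S_n}.\tag{3.1}$$
*In particular, $\Phi_n\to0$ if $S_\infty=\infty$.*

**Proof.** Put $\Delta_k:=\Phi_{N_{k-1}}-\Phi_{N_k}$ and $\kappa:=8m$. We first claim that the $k$th window contains a step $b$, by which all indices have been used, with
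$$\max_i\|p_i^b-x^b\|^2\le\kappa\Delta_k.\tag{3.2}$$
For a sweeping control, take $b=N_k$ and use (2.3) and the Cauchy–Schwarz inequality.

In the other case, let $[a,b]$ be a minimal subinterval of the window in which all indices occur. The indices $i_a$ and $i_b$ occur there only once, so steps $a+1,\dots,b-1$ use at most two indices. Lemma 2.3 and (2.3) give $\|x^l-x^b\|\le(\sqrt{10}+\sqrt2)\sqrt{\Delta_k}$ for $a\le l\le b$. This proves (3.2).

Let $2^J\le n<2^{J+1}$, and define
$$f_j:=\Phi_{2^j}-\Phi(v),\quad D_j:=f_{j-1}-f_j,\quad r_j:=\|v\|_1+\sum_{l\le2^j}d_l,\quad\rho_j:=2^{-j}r_j^2 .$$
We may assume that $f_J>0$, since otherwise (3.1) is clear. By (2.3), $r_j\le r_{j-1}+\sqrt{2^jD_j}$, and so
$$\rho_j\le\tfrac34\rho_{j-1}+3D_j.\tag{3.3}$$

Let $\nu_j$ be the number of windows contained in $(2^{j-1},2^j]$, and put $\theta_j:=\sqrt{\nu_j/2^j}\le1$. For $1\le j\le J$, each such window satisfies $f_j\le r_j\sqrt{\kappa\Delta_k}$, by (2.2) and (3.2). Squaring and summing over these windows, we get
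$$\theta_jf_j\le\sqrt{\kappa\rho_jD_j}.\tag{3.4}$$
Set $W_j:=f_j+\rho_j/8$. By (3.3) and (3.4), respectively,
$$W_{j-1}-W_j\ge\frac{D_j+\rho_j}{24},\qquad\theta_jW_j\le\sqrt\kappa\,(D_j+\rho_j).$$
Hence $W_{j-1}\ge(1+\theta_j/(24\sqrt\kappa))W_j$, and
$$\Phi_n-\Phi(v)\le W_J\le W_0\exp\Big(-\frac1{48\sqrt\kappa}\sum_{j=1}^J\theta_j\Big).$$
Since $\Phi_0=\frac12\|x-\bar x\|^2$ and $d_1\le\|x-\bar x\|$, we have $W_0\le(\|x-\bar x\|+\|v\|_1)^2$.

Finally, at most $\nu_j+1$ of the numbers $N_k$ lie in $(2^{j-1},2^j]$. Their contribution to (1.1) is at most
$$2^{-(j-1)/2}\cdot2\sqrt{\nu_j+1}\le3(\theta_j+2^{-j/2}).$$
Thus $S_n\le3\sum_{j=1}^J\theta_j+11$, and (3.1) follows. The last assertion follows from Lemma 2.1. □

For covering controls and arbitrary $m$, the argument of Boyle and Dykstra [3] gives convergence under a stronger condition.

**Proposition 3.1.** *If the control covers $(N_k)$ and $\sum_k1/N_k=\infty$, then $\Phi_n\to0$.*

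**Proof.** Otherwise, Lemma 2.1 gives $v$ and $c>0$ with $\Phi_n-\Phi(v)\ge c$ for all $n$. Put $r(n):=\|v\|_1+\sum_{l\le n}d_l$. By (2.2),
$$c\le r(N_k)\big(r(N_k)-r(N_{k-1})\big)\le r(N_k)^2-r(N_{k-1})^2 .$$
So $r(n)^2\ge c\,\#\{k\ge1:N_k\le n\}$, whence $c\sum_k1/N_k\le\sum_nr(n)^2/n^2$. The last series converges by Hardy's inequality, because $\sum d_n^2<\infty$. This is a contradiction. □

We next show that interior-point conditions make a schedule unnecessary.

**Theorem 3.2.** *Suppose that every index occurs infinitely often, and that some $z\in K$ satisfies one of the following conditions:*

(1) *$z\in\operatorname{int}C_i$ for $i=2,\dots,m$;*

(2) *$X$ is finite-dimensional, and $z$ is in the relative interior of each non-polyhedral $C_i$.*

*Then $\Phi_n\to0$.*

**Proof.** Fix $v^*$ with $\Phi(v^*)<\infty$, and let $\mathcal V:=\{v^*,u^0,u^1,\dots\}$. Since $\Phi$ is bounded on $\mathcal V$, so are $x(v)$ and
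$$\sum_i\sigma_{C_i-z}(v_i)=\sum_i\sigma_{C_i-\bar x}(v_i)+\langle\bar x-z,x-x(v)\rangle .$$
The terms on the left are non-negative. In case (1), it follows that $\mathcal V$ is bounded. In case (2), the component of $v_i$ parallel to $\operatorname{aff}C_i$ is bounded on $\mathcal V$ for each non-polyhedral $C_i$.

We claim that there are $M,\eta>0$ such that
$$\Phi_n+\tfrac12\|x^n-x(v)\|^2\le\Phi(v)+Ms\tag{3.5}$$
whenever $v\in\mathcal V$, $n$ and $I$ are as in Lemma 2.2 and $s:=\max_{i\in I}\|p_i^n-x^n\|\le\eta$. In case (1), this is immediate from (2.2).

In case (2), let $F_i$ be the face of $C_i$ on which $\langle u_i^n,\cdot\rangle$ is maximal if $C_i$ is polyhedral, and let $F_i:=\operatorname{aff}C_i$ otherwise. Only finitely many families $(F_i)_{i\in I}$ arise, $(x^n)$ is bounded, and $d(x^n,F_i)\le s$. So, for small $\eta$, the $F_i$ have a common point. Hoffman's error bound [9] then gives a common point $q$ with $\|q-x^n\|=O(s)$. Replace $p_i^n$ by $q$ for the polyhedral sets. The sum in (2.2) becomes
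$$\langle x(v)-x^n,q-x^n\rangle+\sum_{i\in I,\ C_i\text{ non-polyhedral}}\langle u_i^n-v_i,p_i^n-q\rangle=O(s),$$
which proves (3.5).

Let $\omega_r(N)$ be the supremum of $\|x^b-x^a\|$ over all $b\ge a\ge N$ such that steps $a+1,\dots,b$ use at most $r$ indices. Then $\omega_0=0$. If these steps use the set $I$, with $|I|\le r$, then $\|p_i^b-x^b\|\le\omega_{r-1}(N)$ for $i\in I$. Applying (3.5) to $v=u^a$, we obtain
$$\tfrac12\omega_r(N)^2\le\Phi_N-\lim_n\Phi_n+M\omega_{r-1}(N)$$
as soon as $\omega_{r-1}(N)\le\eta$. By induction, $\omega_m(N)\to0$, so $(x^n)$ is a Cauchy sequence. Since every index recurs, $p_i^n-x^n\to0$ for all $i$. Now (3.5) gives $\lim\Phi_n\le\Phi(v^*)$, and Lemma 2.1 completes the proof. □

## 4. Sharpness under the strong CHIP

In this section, we show that the strong CHIP can replace neither the condition $S_\infty=\infty$ nor the interior-point conditions. Both constructions use the following framework.

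Given a schedule, use the indices $1,2,\dots,m$ in the last $m$ steps of each window. If an odd number of steps of the window remains, precede them by one more index $1$. We call the resulting group a *sweep cell*. Split the rest of the window into *ordinary cells* of the form $(1,2)$ or $(1,3)$, to be chosen later. Number all cells consecutively by $t=1,2,\dots$.

Let $E=E_0\oplus E_1$ be an orthogonal sum of Hilbert spaces, and let $X=E\oplus\mathbb R$. Given $w_1\in E$, a sequence $g_j\to0$ in $E$ and numbers $z_j\in[0,1]$, put $x=(w_1,0)$ and
$$C_1=\overline{\operatorname{conv}}\big(\{(g_j,z_j)\}_j\cup(\{0\}\times[0,1])\big),\quad C_2=E_1\oplus\mathbb R,\quad C_3=E_0\oplus\mathbb R,\tag{4.1}$$
with $C_i=X$ for $i>3$.

**Lemma 4.1.** *The set $C_1$ is compact, the sets (4.1) have the strong CHIP, and $\bar x=0$. Let $Q_t$ be $P_{E_0}$, $P_{E_1}$ or the identity of $E$, according as cell $t$ is $(1,2)$, $(1,3)$ or a sweep cell. Define*
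$$(y_t,\zeta_t)=P_{C_1}(w_t,0),\qquad w_{t+1}=w_t-Q_ty_t.\tag{4.2}$$
*Then every iterate in cell $t$ has last coordinate $\zeta_t$ and an $E$-component of norm at most $\|y_t\|$.*

**Proof.** The generating set of $C_1$ is compact, and hence so is $C_1$. Since $C_1\subset E\times[0,1]$, we have $K=\{0\}\times[0,1]$ and $\bar x=0$. If $(w,s)$ is normal to $K$ at a point, then $(0,s)$ is normal to $C_1$ there, and $(w,0)\in C_2^\perp+C_3^\perp$. This is the strong CHIP.

The correction of a subspace is orthogonal to it, and so does not affect the projection onto it. If the input to $P_{C_1}$ in cell $t$ is $(w_t,0)$, the first correction becomes $(w_t-y_t,-\zeta_t)$. The remaining steps apply orthogonal projections to $y_t$ and end at $(y_t-Q_ty_t,\zeta_t)$. Hence the next input is $(w_{t+1},0)$. □

These sets are even linearly regular in the sense of [2], since $d(\cdot,K)\le\sum_{i=1}^3d(\cdot,C_i)$. We shall use the following form of the projection criterion. A point $(y,\zeta)\in C_1$ equals $P_{C_1}(w,0)$ if and only if $\xi:=w-y$ satisfies
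$$\langle\xi,y\rangle-\zeta^2\ge0\quad\text{and}\quad\langle\xi,y\rangle-\zeta^2\ge\langle\xi,g_l\rangle-\zeta z_l\ \text{ for all }l.\tag{4.3}$$

The idea of both constructions is as follows. A large component of $w_t$ in one of the spaces $E_0,E_1$ keeps $\zeta_t$ away from zero, and only the sweeps can reduce it. Meanwhile, the ordinary cells build up a component in the other space, which then takes over.

**Proposition 4.1.** *For every schedule there is a sweeping control with the following properties. Here $X\cong\ell_2$, and $\beta$ depends only on $m$.*

(1) *For each $n$, there are sets (4.1) and a point $x\in C_2^\perp$, with $\|x\|\le5$, such that the last coordinate of $x^n$ is at least $e^{-\beta(1+S_n)}$.*

(2) *If $S_\infty<\infty$, there are such sets and such a point for which all $x^n$, $n\ge1$, have the same positive last coordinate.*

**Proof.** Let $E$ have the orthonormal basis $(\mathbf e_j)_{j\ge0}$, and let $E_0$ and $E_1$ be spanned by the even and the odd basis vectors. Write $w(j):=\langle w,\mathbf e_j\rangle$. *Phase $j$* consists of the cells $2^j\le t<2^{j+1}$. Choose its ordinary cells so that $Q_t\mathbf e_{j+1}=\mathbf e_{j+1}$; then $Q_t\mathbf e_j=0$.

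Put $s_0=1$. For $j\ge1$, let $s_j$ be the number of cells $t<2^j$ with $Q_t\mathbf e_j=\mathbf e_j$. Every cell of phase $j-1$ is counted, so $s_j\ge2^{j-1}$. Let $a_j$ be one plus the number of sweep cells $t<2^{j+1}$. Define
$$\theta_j=\sqrt{a_j/2^j}\le\sqrt2,\qquad\tau_j=\sum_{l>j}2^{j+1-l}\theta_l,\qquad c_0=1,\quad c_{j+1}=c_j\,\frac{1-\theta_j/4}{1+16\tau_j},$$
and
$$\varepsilon_j=4\sqrt{c_j\theta_j2^{-j}},\qquad q_j=\frac{c_j}{\varepsilon_js_j},\qquad g_j=q_j\mathbf e_j-\sum_{l>j}\varepsilon_l\mathbf e_l .$$
Then $(c_j)$ decreases, and
$$a_jq_j^2\le\tfrac14\theta_jc_j,\qquad2^{j+1}\sum_{l>j}\varepsilon_l^2\le16\tau_jc_{j+1}.\tag{4.4}$$
Since $\theta_j/a_j\le2^{-j/2}$, it follows that $g_j\to0$. Take $w_1=\varepsilon_0\mathbf e_0$, so that $x\in C_2^\perp$ and $\|x\|\le5$.

Consider first the auxiliary recursion $w_{t+1}=w_t-Q_ty_t$ in which, during phase $j$, the point $y_t$ is the projection of $w_t$ onto $\operatorname{conv}\{g_0,\dots,g_j\}$. In that phase,
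$$y_t(j)\le q_j,\qquad y_t(l)=-\varepsilon_l\quad(l>j).$$
Consequently, coordinate $j$ of $w_t$ equals $\varepsilon_js_j$ at the start of phase $j$. During the phase it changes only in sweep cells, decreasing by at most $q_j$ each time. Thus, for $t$ in phase $j$, the vector $\xi=w_t-y_t$ satisfies
$$\xi(j)\ge\varepsilon_js_j-a_jq_j,\qquad0\le\xi(l)\le\varepsilon_l\min\{2^{j+1},s_l\}\quad(l>j).$$
For the bound by $s_l$, we used that cell $2^l-1$ is counted in $s_l$. By (4.4),
$$\langle\xi,g_j\rangle\ge c_j-\tfrac14\theta_jc_j-16\tau_jc_{j+1}=c_{j+1}.$$
For $l>j$, on the other hand, $\langle\xi,g_l\rangle\le q_l\xi(l)\le c_l\le c_{j+1}$. Since $\langle\xi,y_t\rangle=\max_{l\le j}\langle\xi,g_l\rangle$, we obtain
$$\langle\xi,y_t\rangle\ge c_{j+1},\qquad\langle\xi,y_t\rangle\ge\langle\xi,g_l\rangle\quad\text{for all }l.$$

Now let all the numbers $z_l$ equal $z$, where $0<z\le\sqrt{c_{j+1}}$. Then $(y_t,z)$ satisfies (4.3) throughout phases $0,\dots,j$. Hence the auxiliary recursion coincides with (4.2) in these phases, and $\zeta_t=z$.

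It remains to estimate $c_{j+1}$. We have $\sum_{i\le j}\tau_i\le2\sum_{i\le j}\theta_i+6$, and therefore
$$\log(1/c_{j+1})\le\sum_{i\le j}\big(\tfrac12\theta_i+16\tau_i\big)\le33\sum_{i\le j}\theta_i+96 .$$
Put $M=2(m+1)$. Each cell has at most $m+1$ steps, so $\sqrt{a_i}\le1+\sum_{N_k\le M2^i}k^{-1/2}$. If step $n$ lies in phase $j$, then $2^j\le n$. Interchanging the sums gives
$$\sum_{i\le j}\theta_i\le4+4\sqrt M\,S_{Mn}\le4+4\sqrt M\,\big(S_n+2\sqrt M\big).$$
Thus $c_{j+1}\ge e^{-2\beta(1+S_n)}$ for a suitable $\beta$. For (1), take $z=\sqrt{c_{j+1}}$. For (2), take $z=\lim_j\sqrt{c_j}>0$. □

We can now characterize the admissible schedules.

**Theorem 4.1.** *Let $m\ge3$, and let $(N_k)$ be a schedule. The following assertions are equivalent:*

(1) *$\sum_k(kN_k)^{-1/2}=\infty$.*

(2) *For every Hilbert space, all closed convex sets $C_1,\dots,C_m$ with $K\neq\emptyset$, every $x$ and every sweeping control, $x^n\to P_K(x)$ in norm and the corrections satisfy (2.1).*

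(3) *For all such sets in $\ell_2$ having the strong CHIP, every $x$ and every sweeping control, some subsequence of $(x^n)$ converges weakly to $P_K(x)$.*

*If $m\in\{3,4\}$, then "sweeping" may be replaced by "covering".*

**Proof.** Theorem 3.1 gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is clear. If (1) fails, then (3) fails by Proposition 4.1(2) and Lemma 4.1. The last assertion follows in the same way, because every sweeping control is covering. □

The same series governs the worst-case error.

**Theorem 4.2.** *Fix $m\ge3$ and a schedule. Let $e_n$ be the supremum of $\|x^n-P_K(x)\|$ over all sweeping controls and all Hilbert space problems that have the strong CHIP and an exact multiplier $v$ with $\|v\|_1\le1$. There are $\alpha,\beta>0$, depending only on $m$, such that*
$$e^{-\beta(1+S_n)}\le e_n\le\beta e^{-\alpha S_n}\qquad(n\ge1).$$

**Proof.** For these problems, $\Phi(v)=0$ and $\|x-\bar x\|\le1$. So the upper bound follows from (3.1). In Proposition 4.1(1), the tuple $(0,x,0,\dots,0)$ is an exact multiplier. Scaling that example by $1/5$ and enlarging $\beta$ gives the lower bound. □

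Proposition 4.1 uses a new direction in every phase. We now show that two planes suffice when the sweeps are somewhat rarer.

**Theorem 4.3.** *Let $m\ge3$, and let the schedule satisfy $N_k\ge k^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $k$. There are sets (4.1) in $\mathbb R^5$, a point $x$ and a sweeping control such that the cluster points of $(x^n)$ form a non-degenerate segment not containing $P_K(x)$. Alternatively, one can arrange that $(x^n)$ converges to a point other than $P_K(x)$.*

**Proof.** Let $E_0$ and $E_1$ be copies of $\mathbb R^2$. Put $z_j=(2+\sin\log j)/8$ for the first assertion, and $z_j=1/4$ for the second. In both cases $|z_{j+1}-z_j|\le1/(8j)$. For a large integer $J$ and all $j\ge J-1$, set
$$R_j=2^{j^2},\qquad T_j=16^jR_{j+1}^2,\qquad c_j=1+\tfrac12z_j^2+1/j .$$
Define $b_j,h_j\in E_{j\bmod2}$ and $g_j\in E$ by
$$b_j=R_j(1,2^j),\qquad h_j=\frac{c_j}{R_j}\,(2,-2^{-j}),\qquad g_j=h_j-\frac{b_{j+1}}{T_j}.$$
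Then $\langle h_j,b_j\rangle=c_j\in(1,1.1)$, $\ 2/R_j\le\|h_j\|\le3/R_j$, and $g_j\to0$. The implied constants below do not depend on $j$ or $J$.

Divide the cells into consecutive phases $j=J,J+1,\dots$, with $T_j$ cells in phase $j$. During phase $j$, write $w'$ and $w''$ for the components of $w\in E$ in $E_{j\bmod2}$ and in the other plane. Choose the ordinary cells so that $Q_tw=w''$. Start from $w_1=b_{J-1}+b_J$.

We prove by induction that the initial vector $\hat w$ of phase $j$ satisfies
$$\|\hat w'-b_j\|\le4^{-j}R_j,\qquad\|\hat w''-b_{j-1}\|\le R_{j-1}/4,\tag{4.5}$$
and that, throughout the phase, $(y_t,\zeta_t)$ lies on the segment joining $(g_{j-1},z_{j-1})$ to $(g_j,z_j)$. Clearly (4.5) holds for $j=J$. Assume it for $j$, and run phase $j$ with the projection onto this segment in place of $P_{C_1}$. Write
$$y_t=\lambda_tg_{j-1}+(1-\lambda_t)g_j,\qquad\xi=w_t-y_t,\qquad V_l=\langle\xi,g_l\rangle-\zeta_tz_l .$$

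We first estimate $\xi'$. At most $2(m+1)T_j$ steps have elapsed by the end of the phase, and $T_j=2^{8j+2}R_j^2$. The number of sweeps is therefore $O(T_j^{1/(1+\varepsilon)})=o(4^{-j}R_j^2)$. Since $\|y_t'\|\le3/R_j$,
$$\|\xi'-b_j\|\le2\cdot4^{-j}R_j,\tag{4.6}$$
and the same bound holds for $w_{t+1}'$.

Next, in the $r$th cell of the phase,
$$\xi''=w_{t+1}''=\hat w''+\frac{r-\Lambda}{T_j}\,b_{j+1}-\Lambda h_{j-1},\tag{4.7}$$
where $\Lambda$ is the sum of the first $r$ weights $\lambda_t$ of the phase. We claim that $\Lambda\le R_{j-1}^2$ and that both coordinates of (4.7) are positive. This holds for $r=0$. If it holds for $r-1$, then $\Lambda\le R_{j-1}^2+1$, and hence
$$\Big\|\xi''-\frac r{T_j}b_{j+1}\Big\|=O(2^jR_{j-1})=O(8^{-j}R_{j+1}).\tag{4.8}$$
Since $\|b_{j+1}\|^2/T_j=O(4^{-j})$, we get from (4.6) and (4.8) that
$$\langle\xi,g_j\rangle=c_j+O(4^{-j}),\qquad V_j\ge\tfrac12.\tag{4.9}$$

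If $\lambda_t=0$, the claim clearly persists. If $\lambda_t>0$, optimality on the segment gives $V_{j-1}\ge V_j>0$. Since $\langle\xi',b_j\rangle\ge0$, this implies $\langle\xi'',h_{j-1}\rangle>0$. The second coordinate of $\xi''$ is positive by (4.7), so the first is positive too. Moreover, $\langle b_{j+1},h_{j-1}\rangle<0$, and so (4.7) and (4.5) give
$$\Lambda\|h_{j-1}\|^2<\langle\hat w'',h_{j-1}\rangle<2 .$$
Hence $\Lambda\le R_{j-1}^2$, and the claim is proved.

We now verify (4.3). Since $\langle\xi,y_t\rangle-\zeta_t^2=\max\{V_{j-1},V_j\}\ge\frac12$, it suffices to show that $V_l\le V_j$ for $l\ne j-1,j$. All coordinates of $\xi$ are positive, so $\langle\xi,g_l\rangle\le\langle\xi,h_l\rangle$. There are three cases.

*Case $l\le j-2$.* If $i\ge l+2$ has the parity of $l$, then $\langle h_l,\cdot\rangle$ is negative within distance $R_i/4$ of $b_i$. Also, $\langle h_l,h_{j-1}\rangle\ge0$. By (4.5)–(4.7), $\langle\xi,h_l\rangle\le0$.

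*Case $l\ge j+2$.* Here $\langle\xi,h_l\rangle=O(2^jR_{j+1}/R_{j+2})=O(2^{-j})$, which is less than $\frac12$.

*Case $l=j+1$.* By (4.8), $\langle\xi,h_{j+1}\rangle\le c_{j+1}+O(8^{-j})$. Since $\zeta_t$ lies between $z_{j-1}$ and $z_j$, (4.9) gives
$$\begin{aligned}V_j-V_{j+1}&\ge\frac1{j(j+1)}+(z_j-z_{j+1})\Big(\frac{z_j+z_{j+1}}2-\zeta_t\Big)-O(4^{-j})\\&\ge\frac1{j(j+1)}-\frac1{8j^2}-O(4^{-j})>0 .\end{aligned}$$

Thus the recursion on the segment is the true recursion (4.2). At the end of the phase, (4.6) and (4.8) give (4.5) for $j+1$. This completes the induction.

It follows that $y_t\to0$ and that $\zeta_t=z_j+O(1/j)$ in phase $j$. By Lemma 4.1, the cluster set of $(x^n)$ is $\{0\}\times[\frac18,\frac38]$ for the first choice of $(z_j)$. For the second choice, $x^n\to(0,\frac14)$. In both cases $P_K(x)=0$. □

**Remark 4.1.** For covering controls with $m\ge5$, the condition $\sum1/N_k=\infty$ is sufficient and the condition $S_\infty=\infty$ is necessary. We have not determined the exact condition in that case. Nor have we determined the exact condition in a fixed finite dimension, or the least dimension in Theorem 4.3.

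The following example applies the results to three schedules.

**Example 4.1.** Let $m=3$.

(1) Let $N_k=Lk$ with $L\ge3$. Then $S_n=L^{-1/2}\log(n/L)+O(1)$ for $n\ge L$. By Theorem 4.2, the worst-case error lies between constant multiples of $(n/L)^{-\beta/\sqrt L}$ and $(n/L)^{-\alpha/\sqrt L}$. Thus the number of steps between sweeps affects the exponent of convergence.

(2) Let $N_k-N_{k-1}=3+\lceil(\log k)^\gamma\rceil$ with $\gamma>0$. Then $N_k$ is of order $k(\log k)^\gamma$. By Theorem 4.1, every covering control solves every Hilbert space problem if and only if $\gamma\le2$.

(3) Let $N_k=3k^2$. The window lengths increase and their reciprocals have infinite sum, so every covering control is quasi-cyclic [15,16]. By Theorem 4.3, one such control makes the algorithm diverge in $\mathbb R^5$, although the strong CHIP holds.
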